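\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\ran}{range}

\title{\bf An observer for velocity and multiple line estimation\\ without a planar target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The observer cascade of Mateus, Lima, and Miraldo estimates the velocity of a camera and a set of 3D lines. Its asymptotic stability rests on a Manhattan World, a planar target, gravity compensation, persistent excitation, and a camera that never approaches a line. This paper removes these five requirements. We assume continuously tracked lines, bounded velocity and acceleration, depths bounded away from zero, and knowledge of whether all lines are parallel. With exact line and inertial measurements, our observer is globally exponentially stable, at a prescribed rate, whenever a finite record of the data determines the state. This is the case if the plane through the camera and each line turns, and two non-parallel lines accumulate more than $2\pi$ of turning each. The constant $2\pi$ is optimal. For a generic scene of at least fifteen lines, it is the case if and only if every such plane turns and the acceleration is not constant. Under persistent excitation and bounded depths, convergence is also uniform and robust to small noise. Under these last two conditions, a Manhattan World with two line directions admits a constant-gain observer with $2N+6$ states for $N$ lines, instead of $3N+7$.
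\end{abstract}

\section{Introduction}

Straight lines are among the most reliable visual features in buildings and streets. One image of a line gives only its interpretation plane, that is, the plane through the line and the optical center. Direction and depth must be inferred from motion. When the camera velocity is measured, the nonlinear observers of \cite{mateus2021} do this for a single line.

Mateus, Lima, and Miraldo \cite{mateus2022} considered $N$ lines and an unknown linear velocity. They obtain the velocity from an Inertial Measurement Unit (IMU) and the optical flow of a plane, following \cite{grabe2015}, and pass it to an observer for lines in a Manhattan World. Their main result is the asymptotic stability of this cascade. It requires persistent excitation of both stages, and a sign condition that forbids the distance to any line from decreasing.

More is known for point features. Persistent excitation of the bearings gives uniform observability through a lemma of Hamel and Samson \cite[Lemma 2.7]{hamel2017}. Riccati observers then recover landmarks, velocity, and gravity with global exponential convergence \cite{wang2024,boughellaba2026}. The recent designs in \cite{abi2026,bouazza2026} eliminate the landmark states by using optical flow, and \cite{bouazza2026} characterizes uniform observability of its model. Yi, Jin, and Manchester \cite{yi2022} replace persistent excitation by excitation of a regressor on one interval. These results do not apply directly to a line, which has no identifiable point and whose direction is unknown.

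For lines and an IMU, Yang and Huang \cite{yang2019} analyze the linearized system and exhibit degenerate motions, and \cite{choi2026} uses line residuals together with points for initialization. The ambiguity caused by constant acceleration is also well known for points \cite{martinelli2014}. We are not aware of a globally convergent observer that uses only lines and an IMU, or of a proof that a list of degenerate motions for lines is complete.

This work addresses both questions. We first give geometric conditions under which the measurements determine the lines, the velocity, and gravity (Theorem~\ref{th:geom}). One is a sharp threshold on the angle swept by the interpretation planes. The other lists all degenerate motions for generic scenes of at least fifteen lines, and for an explicit class of Manhattan scenes. We then design an observer for bounded velocity and acceleration and depths bounded away from zero (Theorem~\ref{th:main}). With exact measurements, it is globally exponentially stable whenever a finite record determines the state. The line excitation condition of \cite{mateus2022} turns out to be sufficient by itself, even if the depths grow without bound, where the bearing excitation used in \cite{wang2024,abi2026} fails. Finally, for persistently excited Manhattan scenes of bounded depth, we obtain global exponential stability with fewer states than the cascade (Theorem~\ref{th:mw}).

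\section{Background}

This section fixes the model and the assumptions. It then recalls the result that we improve.

\subsection{Motion of Lines Seen by a Camera with an IMU}

Line $i\in\{1,\dots,N\}$ has unit direction $d_i$, unit moment $n_i\perp d_i$, and depth $l_i>0$ in the camera frame. With the conventions of \cite{andreff2002,mateus2022},
\begin{equation}\label{eq:line}
\dot d_i=\omega\times d_i,\qquad
\dot n_i=\omega\times n_i-\frac{n_i^T\nu}{l_i}\,u_i,\qquad
\dot l_i=u_i^T\nu,\qquad u_i=d_i\times n_i .
\end{equation}
With these signs, $\nu$ and $\omega$ are the negatives of the camera's own velocities. We give the same sign change to gravity $g$ and to the specific force $a$ at the optical center, so that
\begin{equation}\label{eq:imu}
\dot\nu=\omega\times\nu+g+a,\qquad \dot g=\omega\times g .
\end{equation}
The signals $n_i,\omega,a$ are continuous and measured at all times. The remaining quantities are unknown. Set $D_i=d_id_i^T$ and $P_i=I-D_i$. The line is described by $D_i$ and its closest point $r_i=l_iu_i$, which obeys $\dot r_i=\omega\times r_i+P_i\nu$.

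Let $\dot R=[\omega]_\times R$ and $R(0)=I$. Multiplying all vectors by $R^T$ removes the terms in $\omega$. We call the result the \emph{non-rotating frame}. In it, $d_i$ and $g$ are constant, and $n_i,u_i$ turn together in the plane $d_i^\perp$. The length of their path,
\[
\Theta_i(s,t)=\int_s^t\frac{|n_i^T\nu|}{l_i},
\]
is the \emph{accumulated parallax} of line $i$. It can be computed from the images and the gyroscope. Back-and-forth motion adds to it, so a large value does not require going around the line.

\begin{assumption}\label{as:bounded}
There are $l_0,V>0$ such that $l_i\ge l_0$ and $\|\nu\|,\|a\|,\|g\|\le V$ for all $i$ and $t\ge0$.
\end{assumption}

No upper bound is placed on the depths. The next assumption is used only where it is stated.

\begin{assumption}\label{as:pe}
There are $T,\mu>0$ such that $\int_t^{t+T}(n_i^T\nu)^2\ge\mu$ for all $i$ and $t\ge 0$.
\end{assumption}

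Below, $c$ and $K$ denote positive constants that may change from one use to the next.

\subsection{The Cascade Based on a Planar Target}

In \cite{mateus2022}, the $d_i$ are axes of a measured Manhattan frame and $g$ is compensated. A plane observer with four states supplies $\nu$ to a line observer with $3N+3$ states. The unknowns of the latter are the inverse depths $\chi_i=1/l_i$. Theorem 2 of that paper states that the line error is asymptotically stable if the depths are positive, the plane observer is persistently excited, each $n_i^T\nu$ is persistently exciting, and
\begin{equation}\label{eq:sign}
\dot l_i\ge0,\quad\text{with }\dot l_i=0\text{ whenever }\hat\chi_i\le0 .
\end{equation}
Condition \eqref{eq:sign} bounds the depths from below, and the Barbalat argument in that paper treats the velocities and $\dot\nu$ as bounded. Its setting therefore satisfies Assumptions~\ref{as:bounded} and~\ref{as:pe}.\footnote{Persistent excitation is displayed in \cite{mateus2022} as the pointwise inequality $(n_i^T\nu)^2>0$. We use its usual integral meaning. Section~\ref{sec:weak} shows that the pointwise inequality is not enough for the line observer of that paper.}

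\section{Lines in General Scenes}\label{sec:geom}

This section writes the problem as a linear system and finds when the measurements determine its state. It ends with a quantitative estimate for persistently excited motion.

\subsection{A Linear Model}

Let $z_i$ be any fixed point of line $i$, written in camera coordinates, and let $z=(z_1,\dots,z_N,\nu,g)$. For $\xi=(\xi_1,\dots,\xi_N,\xi_\nu,\xi_g)$ define
\[
A_0\xi=(\xi_\nu,\dots,\xi_\nu,\xi_g,0),\qquad Ba=(0,\dots,0,a,0),\qquad C\xi=(n_i^T\xi_i)_{i\le N}.
\]
With $\Omega=I_{N+2}\otimes[\omega]_\times$ and $A=A_0+\Omega$, we have $\dot z=Az+Ba$ and $Cz=0$.

The position of $z_i$ along its line cannot be observed. If all lines are parallel, neither can the components of $\nu$ and $g$ along them. Let $\sigma=1$ in that case, which includes $N=1$, and let $\sigma=0$ otherwise. Put
\[
\cD=\diag(D_1,\dots,D_N,\sigma D_1,\sigma D_1),\qquad x=(I-\cD)z .
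\]
Thus $x=(r_1,\dots,r_N,\nu,g)$ as soon as two lines are not parallel. By the \emph{state} we mean $(x,D_1,\dots,D_N)$. The subspace $\ran\cD$ is invariant under $A_0$ and is annihilated by $C$. In particular,
\begin{equation}\label{eq:x}
\dot x=\Omega x+(I-\cD)(A_0x+Ba).
\end{equation}

The record on $[0,t_1]$ \emph{determines the state} if every solution of \eqref{eq:line}--\eqref{eq:imu} with positive depths and the same $n_i,\omega,a$ on that interval has the same state. For the rest of this section we use the non-rotating frame.

\begin{lemma}\label{le:kernel}
The record on $[0,t_1]$ determines the state if and only if
\begin{equation}\label{eq:K}
C(s)e^{A_0s}\xi=0\ \text{ for all }s\in[0,t_1]\quad\Longrightarrow\quad \xi\in\ran\cD .
\end{equation}
In that case $\Theta_i(0,t_1)>0$ for every $i$.
\end{lemma}

\begin{proof}
Suppose \eqref{eq:K} holds. If $n_i$ were constant, the vector with $\xi_i=u_i$ and all other blocks zero would violate it. Hence $\Theta_i(0,t_1)>0$, and the values of $n_i$ span $d_i^\perp$ and determine $D_i$. Two solutions with the same record differ by $e^{A_0s}\xi$, with $\xi$ satisfying the left side of \eqref{eq:K}. They therefore have the same $x$.

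Conversely, let $\xi$ violate \eqref{eq:K}, and consider $z+\epsilon e^{A_0s}\xi$ with the same directions. Its closest points are orthogonal to $d_i$ and $n_i(s)$, so they are multiples of $u_i(s)$. For small $\epsilon\ne0$ the multiples are positive on $[0,t_1]$. This solution has the same record and a different $x$.
\end{proof}

The left side of \eqref{eq:K} says that $n_i^Tw_i\equiv0$ for all $i$, where $w_i(s)=\xi_i+s\xi_\nu+\frac12s^2\xi_g$.

\subsection{Motions That Determine the State}

For nonzero $p,q\in\R^3$, let $\Delta(p,q)=\sin\angle(p,q)$. This is the operator norm of the difference of the orthogonal projectors onto $p$ and $q$, so it satisfies the triangle inequality. The next lemma is the classical Crofton averaging argument; see, for example, \cite{milnor1950}.

\begin{lemma}\label{le:crofton}
Let $w:\R\to\R^3$ be a polynomial of degree at most two that is nonzero at $s_0\le\dots\le s_m$. Then $\sum_j\Delta(w(s_{j-1}),w(s_j))\le2\pi$.
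\end{lemma}

\begin{proof}
Let $e$ be uniformly distributed on the unit sphere. The numbers $e^Tp$ and $e^Tq$ have opposite signs with probability $\angle(p,q)/\pi$. The polynomial $e^Tw$ changes sign at most twice. Take expectations and use $\Delta\le\angle$.
\end{proof}

\begin{theorem}\label{th:geom}
Assume that the depths are positive on $[0,t_1]$, and write $\Theta_i=\Theta_i(0,t_1)$.
\begin{enumerate}
\item Suppose that all $\Theta_i>0$, and that $\Theta_i>2\pi$ for two non-parallel lines (for one line if $\sigma=1$). Then the record determines the state.
\item Suppose that the scene is of one of the following kinds:
\begin{enumerate}
\item $N\ge15$, and the scene lies outside a certain proper algebraic set that does not depend on the motion;
\item for each of three orthogonal directions, the scene contains six lines whose intersections with a perpendicular plane lie on no conic, degenerate or not.
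\end{enumerate}
Then the record determines the state if and only if all $\Theta_i>0$ and the acceleration in the non-rotating frame is not constant on $[0,t_1]$.
\end{enumerate}
\end{theorem}

The proof of item 2 follows the idea of critical sets in three views \cite{buchanan1992,navab1997,astrom2003}, here with known rotations.

\begin{proof}
Let $\xi$ satisfy the left side of \eqref{eq:K}.

\emph{Item 1.} Let $\Theta_i>2\pi$, and suppose that $w=P_iw_i$ is not the zero polynomial. Since $u_i$ is $C^1$, there are times $s_0<\dots<s_m$, avoiding the zeros of $w$, with $\sum_j\Delta(u_i(s_{j-1}),u_i(s_j))>2\pi$. But $w(s)$ is orthogonal to $d_i$ and $n_i(s)$, hence parallel to $u_i(s)$. This contradicts Lemma~\ref{le:crofton}. Thus $P_i\xi_\nu=P_i\xi_g=0$.

It follows that $\xi_\nu$ and $\xi_g$ vanish if $\sigma=0$, and are parallel to $d_1$ if $\sigma=1$. For every line we now have $n_i^T\xi_i\equiv0$, and $\Theta_i>0$ gives $P_i\xi_i=0$. So $\xi\in\ran\cD$.

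\emph{Item 2, necessity.} Lemma~\ref{le:kernel} gives $\Theta_i>0$. If $\dot\nu$ is constant, then $\xi=(z_1(0),\dots,z_N(0),\nu(0),\dot\nu)$ has $w_i=z_i$ and violates \eqref{eq:K}.

\emph{Item 2, sufficiency.} Write $z_i=q_i-p(s)$, where $p$ is the camera position and $q_i$ is constant. Likewise write $w_i=\tilde q_i-\tilde p(s)$. With $[b,b']=\det(d_i,b,b')$, the equation $n_i^Tw_i=0$ reads
\begin{equation}\label{eq:bracket}
[q_i-p(s),\,\tilde q_i-\tilde p(s)]=0 .
\end{equation}
We show, for an arbitrary function $\tilde p$, that \eqref{eq:bracket} and $\Theta_i>0$ for all $i$ imply
\begin{equation}\label{eq:homothety}
\tilde p=\kappa p+\text{const}\quad\text{for some }\kappa\in\R .
\end{equation}

Take three times, with values $p_j$ and $\tilde p_j$, and translate both scenes so that $p_3=\tilde p_3=0$. Drop the index $i$. Since the depth is positive, \eqref{eq:bracket} at the third time gives $\tilde q=\kappa'q$ modulo $d$. The other two times give $\kappa'[q,p_j]=[q-p_j,\tilde p_j]$. Eliminating $\kappa'$, every line satisfies
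\begin{equation}\label{eq:F}
F(d,q):=[q,p_2][q-p_1,\tilde p_1]-[q,p_1][q-p_2,\tilde p_2]=0 .
\end{equation}

We claim that if $0,p_1,p_2$ are distinct modulo $d$ and $F(d,\cdot)\equiv0$, then $\tilde p_j=\kappa p_j$ modulo $d$ for a common $\kappa$. Work modulo $d$. The quadratic and linear parts of $F$ give
\[
[q,p_2][q,\tilde p_1]=[q,p_1][q,\tilde p_2],\qquad [q,p_2][p_1,\tilde p_1]=[q,p_1][p_2,\tilde p_2].
\]
If $p_1,p_2$ are independent, the claim follows from the first identity by unique factorization. Otherwise $p_2=\theta p_1$ with $\theta\ne0,1$. The first identity then gives $\tilde p_2=\theta\tilde p_1$, and the second gives $(\theta-\theta^2)[p_1,\tilde p_1]=0$. This proves the claim.

We also need to pass from triples to the whole interval. Let $f$ take infinitely many values, and suppose that $\tilde f=\kappa f+\text{const}$ on each triple of times with distinct values of $f$. Two times with distinct values fix $\kappa$ and the constant. The relation then holds at all times where $f$ takes any other value. Using two such times as the base pair covers the remaining times. So a single relation holds throughout.

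\emph{Case (a).} Parametrize scenes by $(d_i,q_i)_{i\le N}\in\R^{6N}$, without normalizing $d_i$. Consider all choices of three distinct camera positions and of a unit vector $(\tilde p_1,\tilde p_2)\in\R^6$ that is not a multiple of $(p_1-p_3,p_2-p_3)$. They form a semialgebraic set of dimension $9+5=14$.

For each choice, after the translation above, $F$ is a nonzero polynomial in $(d,q)$. Indeed, otherwise the claim gives $\det(d,p_j,\tilde p_j)=0$ for an open set of $d$. Then $\tilde p_j=\kappa_jp_j$, and the claim forces $\kappa_1=\kappa_2$, which was excluded. The scenes satisfying \eqref{eq:F} for a given choice thus form a set of dimension at most $5N$. By the dimension theory of semialgebraic sets \cite{bcr1998}, their union over all choices has dimension at most $14+5N<6N$, and so does its Zariski closure. This closure is the exceptional set. Outside it, since $F$ is linear in $(\tilde p_1,\tilde p_2)$, relation \eqref{eq:homothety} holds on each triple of distinct positions. As $p$ is continuous and not constant, it holds throughout.

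\emph{Case (b).} Fix one of the three directions. Modulo $d$, the polynomial $F(d,\cdot)$ has degree at most two and vanishes at six points on no conic. Hence it is zero. The projection of $p$ along $d$ is not constant, because $\Theta_i>0$. So \eqref{eq:homothety} holds modulo the $j$th axis with some factor $\kappa_j$, for $j=1,2,3$. Since none of the three projections is constant, at least two coordinates of $p$ vary, say the first two. The first gives $\kappa_2=\kappa_3$, and the second gives $\kappa_1=\kappa_3$. This proves \eqref{eq:homothety}.

Finally, our $\tilde p$ has a constant second derivative and $p$ does not. Hence $\kappa=0$ and $\xi_\nu=\xi_g=0$. We conclude as in item 1.
\end{proof}

\subsection{Persistently Excited Lines}

When a line recedes, its plane may turn ever more slowly although Assumption~\ref{as:pe} holds. We handle this with windows of growing length, and with a quantitative form of the argument above.

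\begin{lemma}\label{le:quant}
Under Assumptions~\ref{as:bounded} and~\ref{as:pe}, $\Theta_i(0,\infty)=\infty$ for all $i$. Moreover, there are $c>0$ and $\varepsilon\in(0,1)$, depending only on $l_0,V,T,\mu$, with the following property. For all large $t$, for $L=(1-\varepsilon)t$, and for every polynomial $w:\R\to d_i^\perp$ of degree at most two,
\begin{equation}\label{eq:quant}
\int_{t-L}^t(n_i^Tw)^2\ \ge\ cL^{-16}\big(\|w(t)\|^2+\|\dot w(t)\|^2+\|\ddot w\|^2\big).
\end{equation}
If the depths are bounded, \eqref{eq:quant} holds for a fixed $L$ and all $t\ge L$. This $L$ depends only on $l_0,V,T,\mu$ and the depth bound.
\end{lemma}

\begin{proof}
Drop the index $i$. The vectors $n$ and $u$ are Lipschitz with constant $V/l_0$. Hence $n^T\nu$ is Lipschitz with constant $K_0=V^2/l_0+2V$. Put $v_0=\sqrt{\mu/T}$ and $\tau=\min\{T,v_0/(2K_0),l_0/V\}$.

Every interval $I$ of length $T$ contains a time with $|n^T\nu|\ge v_0$, and so a subinterval $[s,s']$ of length $\tau$ on which $|n^T\nu|\ge v_0/2$. There $u$ turns monotonically through an angle between $v_0\tau/(2\max_Il)$ and $1$. Therefore
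\begin{equation}\label{eq:step}
\Delta(u(s),u(s'))\ge b_0/\max\nolimits_Il,\qquad b_0=v_0\tau/4 .
\end{equation}
Since $l(s)\le l(0)+Vs$, summing over consecutive intervals gives $\Theta(0,\infty)=\infty$.

Let $I_1,\dots,I_m$ be consecutive intervals of length $T$ starting at $t-L$, where $m=\lfloor(L-1)/T\rfloor$. Let $s_j<s_j'$ be the times given by \eqref{eq:step}. We arrange that
\begin{equation}\label{eq:sum}
\sum_{j=1}^m\Delta(u(s_j),u(s_j'))\ge2\pi+2 .
\end{equation}
For bounded depth, a large fixed $L$ does this. For $L=(1-\varepsilon)t$, the sum is at least $\sum_jb_0/(l(0)+V\varepsilon t+VjT)$, which tends to $\frac{b_0}{VT}\ln\frac1\varepsilon$. So $\varepsilon=\exp(-(2\pi+3)VT/b_0)$ does it for large $t$.

Let $w\ne0$. Shift all $2m$ times by $h\in[0,h_0]$, where $h_0=\min\{1,l_0/(2mV)\}$. They stay in $[t-L,t]$, and the sum in \eqref{eq:sum} stays at least $2\pi+1$. For all but finitely many $h$, the polynomial $w$ is nonzero at the shifted times. Lemma~\ref{le:crofton} and the triangle inequality then give $\Delta(u,w)\ge1/(2m)$ at one of them. Since $|n^Tw|=\|w\|\Delta(u,w)$, that time belongs to
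\[
U=\{s\in[t-L,t]:\ |n^Tw|\ge\|w\|/(2m)\}.
\]
Thus $2m$ translates of $U$ cover $[0,h_0]$ up to a finite set, and $|U|\ge h_0/(2m)\ge cL^{-2}$.

Let $Q$ be the left side of \eqref{eq:quant}. Then $\int_U\|w\|^2\le4m^2Q$, so $\|w\|^2\le8m^2Q/|U|$ on a subset of $U$ of measure at least $|U|/2$. This subset contains three points at mutual distances at least $|U|/10$. The Lagrange basis polynomials for these points, and their first two derivatives, are at most $KL^2/|U|^2$ in absolute value at $t$. Hence
\[
\|w(t)\|^2+\|\dot w(t)\|^2+\|\ddot w\|^2\le KL^4m^2|U|^{-5}Q\le KL^{16}Q .\qedhere
\]
\end{proof}

\section{Observer Design for Lines of Unknown Direction}\label{sec:obs}

The observer is a cascade of a linear filter and an estimator, both written in the camera frame. Its only prior information about the scene is $\sigma$. If $\sigma$ is unknown, one can run a copy with $N=1$ for each line.

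For gains $\lambda,k>0$, the filter is
\begin{equation}\label{eq:filter}
\dot S=-\lambda S-A^TS-SA+C^TC,\qquad \dot y=-\lambda y-A^Ty+SBa,
\end{equation}
with $S(0)\succeq0$, so that $S\succeq0$ at all times. Let $M_i$ be the $i$th diagonal $3\times3$ block of $S$. With $\adj$ denoting the adjugate, set
\[
J_i=\adj M_i,\quad \psi_i=\tr J_i,\quad \cJ=\diag(J_1,\dots,J_N,\sigma J_1,\sigma J_1),\quad H=S+\cJ,\quad \eta=e^{-2\lambda t}.
\]
The estimator is
\begin{equation}\label{eq:obs}
\begin{split}
\dot{\hat D}_i&=[\omega]_\times\hat D_i-\hat D_i[\omega]_\times+k\,\frac{J_i-\psi_i\hat D_i}{\psi_i+\eta},\\
\dot{\hat x}&=\Omega\hat x+(I-\hat\cD)(A_0\hat x+Ba)+k(H+\eta I)^{-1}(y-H\hat x),
\end{split}
\end{equation}
where $\hat\cD$ is $\cD$ with $\hat D_i$ in place of $D_i$. The vector $\hat x(0)$ is arbitrary. Each $\hat D_i(0)$ is any positive semidefinite matrix of trace one, which allows every guess of the direction. Since $J_i\succeq0$, the equations are well defined for all $t\ge0$ and $\hat D_i$ remains in this set.

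The filter is the information form of a Kalman-like observer \cite{hammouri1990}, related to the regressor extension of \cite{kreisselmeier1977}. Fading regularization, here $\eta$, appears in least squares in \cite{lai2025}, and convergence from one informative interval is obtained for points in \cite{yi2022}. The ingredient specific to lines is $J_i$. It recovers the direction and also selects the closest point, which $S$ alone cannot do. When $S(0)=0$, the blocks of $S$ joining different lines remain zero. Storage is then $O(N)$, and so is the cost of evaluating \eqref{eq:obs} by a Schur complement.

Let $e=\hat x-x$, $E_i=\hat D_i-D_i$, and $\zeta=(e,E_1,\dots,E_N)$, with the Euclidean norm of all entries. Passing to the non-rotating frame preserves this norm and the form of \eqref{eq:filter}--\eqref{eq:obs}, with $\omega=0$. By \eqref{eq:x}, the error dynamics in that frame are
\begin{equation}\label{eq:err}
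\begin{split}
\dot E_i&=-kE_i+k\,\frac{\eta E_i+J_i-\psi_iD_i}{\psi_i+\eta},\\
\dot e&=-ke+(I-\hat\cD)A_0e-(\hat\cD-\cD)(A_0x+Ba)+k(H+\eta I)^{-1}(\eta e+y-Hx).
\end{split}
\end{equation}
The following theorem is our main result.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:bounded} hold, let $\lambda,k>0$, and let $0<\gamma<k$. In items 1 and 2 the measurements are exact.
\begin{enumerate}
\item Let $S(0)=0$ and $y(0)=0$, and suppose that the record on some interval $[0,t_1]$ determines the state. Then
\[
\|\zeta(t)\|\le Ke^{-\gamma t}\|\zeta(0)\|\qquad(t\ge0),
\]
where $K$ may depend on the motion and the scene but not on the initial estimates. Such a $t_1$ exists under the sufficient conditions of Theorem~\ref{th:geom}, and in particular under Assumption~\ref{as:pe}.
\item Let Assumption~\ref{as:pe} hold, and let $\gamma<\varepsilon\lambda$, with $\varepsilon$ from Lemma~\ref{le:quant}. Then $\zeta(t)=O(e^{-\gamma t})$ for all $S(0)\succeq0$, all $y(0)$, and all initial estimates.
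\item Let Assumption~\ref{as:pe} hold, let the depths be bounded, and let $S(0)=0$ and $y(0)=0$. There are $K,\delta_0>0$ such that, if $n_i,\omega,a$ are measured with continuous errors of norm at most $\delta\le\delta_0$, then
\[
\|\zeta(t)\|\le Ke^{-\gamma t}\|\zeta(0)\|+K\delta\qquad(t\ge0).
\]
The same constants apply whatever the time at which the observer is started.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the non-rotating frame. Define
\[
\beta=\min\{\lambda_{\min}(H),\psi_1,\dots,\psi_N\},\qquad
\varphi=\frac{\eta}{\beta+\eta},\qquad
\rho=\|y-Hx\|+\sum_i\|J_i-\psi_iD_i\| .
\]
System \eqref{eq:err} has the form $\dot\zeta=(-kI+G_0+G_1)\zeta+f$, with $\|G_1\|\le k\varphi$ and $\|f\|\le k\rho/(\beta+\eta)$. Here $G_0$ collects the second and third terms of $\dot e$, with the factor $I-\hat\cD$ regarded as a time-varying coefficient. It is bounded independently of the initial estimates, because $\hat\cD$ and $A_0x+Ba$ are.

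The matrix $G_0$ is strictly block triangular in the order directions, gravity, velocity, closest points. The transition matrix of $-kI+G_0$ over a time $\tau$ therefore has norm at most $K(1+\tau)^3e^{-k\tau}$, and hence at most $Ke^{-\gamma\tau}$. Variation of constants and Gronwall's inequality give
\begin{equation}\label{eq:gronwall}
\|\zeta(t)\|\le Ke^{K\int_0^t\varphi}\Big(e^{-\gamma t}\|\zeta(0)\|+\int_0^te^{-\gamma(t-s)}\|f(s)\|\,ds\Big).
\end{equation}
It remains to bound $\beta$ from below and $\rho$ from above.

A superscript $\circ$ marks the filter started at zero with exact measurements. We have
\begin{equation}\label{eq:gram}
\xi^TS^\circ(t)\xi=\int_0^te^{-\lambda(t-s)}\|C(s)e^{A_0(s-t)}\xi\|^2ds,\qquad
M_i^\circ(t)=\int_0^te^{-\lambda(t-s)}n_in_i^T\,ds .
\end{equation}
Since $A_0^3=0$, the signals $S^\circ$ and $y^\circ$ are bounded. Since $Cz=0$, the vector $S^\circ z$ solves the same equation as $y^\circ$, so $y^\circ=S^\circ z$. Also $S^\circ\cD=0$ by \eqref{eq:gram}.

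Because $M_i^\circ d_i=0$, we have $J_i^\circ=\psi_i^\circ D_i$, where $\psi_i^\circ$ is the product of the two eigenvalues of $M_i^\circ$ on $d_i^\perp$. Hence $\cJ^\circ x=0$, $y^\circ=H^\circ x$, and $\rho^\circ=0$. The larger of the two eigenvalues is at least $(1-e^{-\lambda t})/(2\lambda)$. Consequently, for $t$ bounded away from zero and $\theta>0$,
\begin{equation}\label{eq:beta}
S^\circ(t)\succeq\theta(I-\cD)\quad\Longrightarrow\quad\beta^\circ(t)\ge c\theta .
\end{equation}
Indeed, the left side gives $M_i^\circ\succeq\theta P_i$, so $\psi_i^\circ\ge c\theta$ and $\cJ^\circ\succeq c\theta\cD$.

\emph{Item 1.} By Lemma~\ref{le:kernel} and \eqref{eq:gram}, the kernel of $S^\circ(t_1)$ is $\ran\cD$. For $t=t_1+\tau$ with $\tau\ge0$, it follows that
\[
\xi^TS^\circ(t)\xi\ge ce^{-\lambda\tau}\|(I-\cD)e^{-A_0\tau}\xi\|^2\ge ce^{-\lambda\tau}(1+\tau)^{-4}\|(I-\cD)\xi\|^2 .
\]
The last step uses $I-\cD=(I-\cD)e^{A_0\tau}(I-\cD)e^{-A_0\tau}$, which holds by the invariance of $\ran\cD$. By \eqref{eq:beta}, $\varphi\le K(1+t)^4e^{-\lambda t}$ for $t\ge t_1$, while $\varphi\le1$ always. So $\varphi$ is integrable. As $f=0$, \eqref{eq:gronwall} gives the estimate. Under Assumption~\ref{as:pe}, Lemma~\ref{le:quant} and item 1 of Theorem~\ref{th:geom} provide $t_1$.

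\emph{Item 2.} Apply \eqref{eq:quant} to $w(s)=P_i\big(\xi_i+(s-t)\xi_\nu+\frac12(s-t)^2\xi_g\big)$ and sum over $i$. Since $\sum_iP_i\succeq c(I-\sigma D_1)$, equations \eqref{eq:gram} and \eqref{eq:beta} give
\begin{equation}\label{eq:betaL}
\beta^\circ(t)\ge cL^{-16}e^{-\lambda L}
\end{equation}
for the pairs $(t,L)$ in Lemma~\ref{le:quant}.

By the linearity of \eqref{eq:filter}, both $S-S^\circ$ and $y-y^\circ$ are bounded by a polynomial in $t$ times $e^{-\lambda t}$. The same is true of $\rho$ and $|\beta-\beta^\circ|$, because the adjugate is Lipschitz on bounded sets and $\|x\|\le K(1+t)$. Taking $L=(1-\varepsilon)t$, we get $\beta\ge ct^{-16}e^{-(1-\varepsilon)\lambda t}$ for large $t$. Hence $\varphi$ is integrable, and $\|f\|$ is bounded by a polynomial times $e^{-\varepsilon\lambda t}$. The claim follows from \eqref{eq:gronwall}.

\emph{Item 3.} Define the non-rotating frame with the true $\omega$. A gyroscope error $\tilde\omega$ adds $I\otimes[\tilde\omega]_\times$ to $A_0$ in the filter. This matrix is skew-symmetric and commutes with $A_0$, so the norms of the transition matrices are unchanged. Subtracting the exact equations gives first $\|S-S^\circ\|\le K\delta$ and then $\|y-y^\circ\|\le K\delta$. Since $x$ is now bounded, $\rho\le K\delta$ and $|\beta-\beta^\circ|\le K\delta$.

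Use \eqref{eq:betaL} with the fixed $L$. For small $\delta_0$ it gives $\beta\ge c$ for $t\ge L$, and $\eta\ge e^{-2\lambda L}$ for $t\le L$. Thus $\beta+\eta\ge c$ at all times and $\int_0^\infty\varphi\le K$.

In \eqref{eq:err}, the inertial errors add a forcing term of norm at most $K\delta$, and skew-symmetric diagonal blocks. These blocks generate isometries and leave the triangular bound intact. So \eqref{eq:gronwall} holds with $\|f\|\le K\delta$. The constants depend only on $\gamma$, the gains, the line directions, and the bounds in the hypotheses. None of these depends on the starting time.
\end{proof}

The estimates $\hat l_i=\|\hat r_i\|$ and $\hat\chi_i=1/\max\{\hat l_i,l_0\}$ have errors at most $\|e\|$ and $\|e\|/l_0^2$. Thus, throughout the setting of \cite[Theorem 2]{mateus2022}, asymptotic stability is replaced by global exponential stability at a chosen rate. The plane, its excitation, the Manhattan frame, gravity compensation, and \eqref{eq:sign} are not used.

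For the scenes in item 2 of Theorem~\ref{th:geom}, the same observer also handles an accelerometer bias. Replace $a$ by $a+b$ in \eqref{eq:imu}, with $b$ unknown and constant in the camera frame. Append $b$ to $z$ and $x$, and give $A_0$ an identity block in position $(\nu,b)$. Extend $B,C,\Omega,\cD,\hat\cD,\cJ$ by zeros.

\begin{corollary}\label{co:bias}
For these scenes, the record on $[0,t_1]$ determines the extended state if and only if all $\Theta_i(0,t_1)>0$ and, in the non-rotating frame, the identity
\begin{equation}\label{eq:bias}
\kappa\dot\nu(s)=\xi_g+R(s)^T\xi_b\qquad(0\le s\le t_1)
\end{equation}
has no nonzero constant solution $(\kappa,\xi_g,\xi_b)$. In that case, under Assumption~\ref{as:bounded}, with exact measurements and the filter started at zero, the estimate in item 1 of Theorem~\ref{th:main} holds for the extended observer.
\end{corollary}

\begin{proof}
Rotate every block except $b$. The new block of $A_0$ becomes $R^T$, so $A_0$ is still bounded and strictly block triangular. Its transition matrix $\Phi(t,s)$ has norm at most $K(1+|t-s|)^2$. It fixes $\ran\cD$, since $\sigma=0$: a scene of parallel lines leaves $\tilde p$ free along them, and so belongs to the exceptional set. The proofs of Lemma~\ref{le:kernel} and of item 1 of Theorem~\ref{th:main} use only these properties, with $\Phi(t,s)$ in place of $e^{A_0(t-s)}$.

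A vector satisfying the left side of \eqref{eq:K} now has $-\ddot{\tilde p}=\xi_g+R^T\xi_b$. Relation \eqref{eq:homothety} was proved for arbitrary $\tilde p$, and it yields \eqref{eq:bias}. If the only solution is zero, then $\xi_\nu=\kappa\nu(0)=0$ as well, and $\xi\in\ran\cD$ as before. Conversely, a nonzero solution of \eqref{eq:bias}, completed by $\xi_i=\kappa z_i(0)$ and $\xi_\nu=\kappa\nu(0)$, violates \eqref{eq:K}.
\end{proof}

\section{Velocity and Line Estimation in a Manhattan World}

The observer above has more states per line than the cascade of \cite{mateus2022}. This section shows that the Manhattan structure allows a smaller one. As in that paper, let the Manhattan frame be measured and let each line be assigned to an axis. We express all vectors in this frame. Then the $P_i$ are known, and $r_i\in d_i^\perp$ has two coordinates.

Suppose that two lines are not parallel, so that $W=\sum_iP_i\succ0$. Suppose also that
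\begin{equation}\label{eq:pe2}
\int_t^{t+T_1}n_in_i^T\succeq\mu_1P_i\qquad\text{for all $i$ and $t\ge0$},
\end{equation}
with $T_1,\mu_1>0$. By Lemma~\ref{le:quant} with constant $w$, this holds under Assumptions~\ref{as:bounded} and~\ref{as:pe} when the depths are bounded. Consider, with $\hat r_i\in d_i^\perp$,
\begin{equation}\label{eq:mw}
\dot{\hat r}_i=P_i\hat\nu-kn_in_i^T\hat r_i,\qquad
\dot{\hat\nu}=a+\hat g-2\alpha o,\qquad
\dot{\hat g}=-\alpha^2o,\qquad
o=kW^{-1}\sum_in_in_i^T\hat r_i .
\end{equation}
This observer has $2N+6$ states, three of which estimate gravity.

\begin{theorem}\label{th:mw}
If $W\succ0$, \eqref{eq:pe2} holds, $k>0$, and
\[
0<\alpha<\frac{k\mu_1}{2T_1(1+kT_1)^2},
\]
then the estimation error of \eqref{eq:mw} is uniformly globally exponentially stable.
\end{theorem}

\begin{proof}
Let $\zeta$ collect the errors $e_i,e_\nu,e_g$. Since $n_i^Tr_i=0$, we have $\dot e_i=-kn_in_i^Te_i+P_ie_\nu$. We use a small-gain argument.

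First let $e_\nu=0$, and apply the standard estimate for gradient flows \cite{anderson1977}. On $[t,t+T_1]$,
\[
n_i(s)^Te_i(t)=n_i(s)^Te_i(s)+k\,n_i(s)^T\!\int_t^sn_in_i^Te_i .
\]
Taking $L^2$ norms gives $\sqrt{\mu_1}\|e_i(t)\|\le(1+kT_1)\|n_i^Te_i\|_{L^2}$. Also $\frac{d}{dt}\|e_i\|^2=-2k(n_i^Te_i)^2$. So $\|e_i\|$ never increases, and on each window it is multiplied by at most $1-\vartheta$, where $\vartheta=k\mu_1/(1+kT_1)^2$. By Young's convolution inequality, the $L^2$ gain from $P_ie_\nu$ to $e_i$ is at most $T_1/\vartheta$.

Next let $\bar e=W^{-1}\sum_ie_i$, so that $o=e_\nu-\dot{\bar e}$. The variables $f_1=e_\nu-2\alpha\bar e$ and $f_2=e_g-\alpha^2\bar e$ satisfy
\[
\dot f_1=-2\alpha f_1+f_2-3\alpha^2\bar e,\qquad \dot f_2=-\alpha^2f_1-2\alpha^3\bar e .
\]
This is an exponentially stable time-invariant system. Its transfer function from $\bar e$ to $e_\nu$ is the scalar $s(2\alpha s+\alpha^2)/(s+\alpha)^2$, whose modulus on the imaginary axis is at most $2\alpha$.

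Write $\|v\|_W^2=v^TWv=\sum_i\|P_iv\|^2$. Since $\|\bar e\|_W^2=\sum_i(P_i\bar e)^Te_i$, the Cauchy--Schwarz inequality gives $\|\bar e\|_W^2\le\sum_i\|e_i\|^2$. Let $X^2=\int_{t_0}^t\sum_i\|e_i\|^2$ and $Y^2=\int_{t_0}^t\|e_\nu\|_W^2$. Then
\[
X\le(T_1/\vartheta)Y+K\|\zeta(t_0)\|,\qquad Y\le2\alpha X+K\|\zeta(t_0)\| .
\]
As $2\alpha T_1/\vartheta<1$, both are at most $K\|\zeta(t_0)\|$. The equations for $f_1,f_2$ then bound $e_g$. Hence $\int_{t_0}^\infty\|\zeta\|^2\le K\|\zeta(t_0)\|^2$ for every $t_0$.

The error system is linear with bounded coefficients. So, for $t\ge s$,
\[
\|\zeta(t)\|^2\le\|\zeta(s)\|^2+K\int_s^t\|\zeta\|^2\le K\|\zeta(s)\|^2 .
\]
Integrating over $s\in[t_0,t]$ gives $(t-t_0)\|\zeta(t)\|^2\le K\|\zeta(t_0)\|^2$. The error is therefore halved in a fixed time, with bounded overshoot, which proves the theorem.
\end{proof}

\section{Results on the Sharpness of the Conditions}

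This section evaluates the hypotheses analytically; no simulations are reported. We first examine the constant $2\pi$ and the conditions for robustness. We then give two motions that are not covered by uniform excitation of the bearings.

\subsection{The Parallax Threshold}

\begin{proposition}
For every $N$, the constant $2\pi$ in Theorem~\ref{th:geom} cannot be lowered, even if $\|g\|$ is known.
\end{proposition}

\begin{proof}
Let the camera follow $p(t)=(t^2,2t,0)$ for $|t|\le L$. Take any lines that cross the plane of this parabola transversally, at points of its convex interior. Projection along $d_i$ gives a parabola with the image of line $i$ in its interior. Every ray from that point, except one, meets the parabola. Hence $\liminf_{L\to\infty}\Theta_i(-L,L)\ge2\pi$ for all $i$.

Now double the scene and the path. The moments do not change. Neither does $a=\dot\nu-g$, provided $g$ is replaced by $g+(-2,0,0)$. If the first component of $g$ is $1$, this also preserves $\|g\|$. So the record does not determine the state, for any $L$.
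\end{proof}

\subsection{Noisy Data}

In items 1 and 2 of Theorem~\ref{th:main}, the matrix $(H+\eta I)^{-1}$ may be unbounded, and we claim no robustness to noise there. The next result shows that the additional hypotheses of item 3 are needed for a guarantee that is uniform in the starting time.

\begin{proposition}
Let Assumption~\ref{as:bounded} hold. Suppose that Assumption~\ref{as:pe} fails for line $i$, or that $l_i$ is unbounded. For all $L>0$ and $\delta\in(0,1)$, there are an interval of length $L$ and a translate of line $i$ at unit distance from it, whose moment differs from $n_i$ by at most $\delta$ on that interval.
\end{proposition}

\begin{proof}
We have $\Theta_i(t,t+L)^2\le Ll_0^{-2}\int_t^{t+L}(n_i^T\nu)^2$. If $l_i(t)>VL$, we also have $\Theta_i(t,t+L)\le VL/(l_i(t)-VL)$. In either case of the hypothesis, some $t$ therefore has $\Theta_i(t,t+L)\le\delta$. Translate the line by $u_i(t)$. In the non-rotating frame, its closest point becomes $r_i(s)+u_i(t)$. The direction of this vector lies between $u_i(s)$ and $u_i(t)$, so the moment changes by at most $\delta$.
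\end{proof}

An estimator started at the beginning of that interval, with noise level $\delta$, cannot tell the two lines apart, even if it is given $\nu$, $g$, and $d_i$. After time $L$, its error is at least $1/2$ for one of them.

\subsection{Weakly Exciting Motions}\label{sec:weak}

\noindent{\bf A receding camera:}
Let the line be the third coordinate axis, and let $p(t)=t(\cos\ln t,\sin\ln t,0)$ for $t\ge1$. Then $l=t$ and $|n^T\nu|=1$, so both assumptions hold. The bearing $u$ turns at rate $1/t$ and is not persistently exciting. Nevertheless, items 1 and 2 of Theorem~\ref{th:main} give exponential convergence of the metric depth error.

\medskip\noindent{\bf A camera coming to rest:}
Let the camera move on a unit circle about the line, with speed $\epsilon e^{-t}$. Then $\dot l=0$ and $(n^T\nu)^2>0$. Give the line observer of \cite{mateus2022} the exact velocity. In the notation of that paper, $\|\tilde\tau\|^2+\tilde\chi^2/k_\chi$ does not increase, and $|\dot{\tilde\chi}|\le k_\chi\epsilon e^{-t}\|\tilde\tau\|$. If $\tilde\tau(0)=0$, it follows that
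\[
|\tilde\chi(t)|\ge(1-\epsilon\sqrt{k_\chi})\,|\tilde\chi(0)| ,
\]
so that observer does not converge for small $\epsilon$.

In contrast, the direction of a nonzero planar polynomial turns at a rate that is a rational function of time. This rate cannot equal $\epsilon e^{-t}$ on an interval. Hence \eqref{eq:K} holds, and item 1 of Theorem~\ref{th:main} applies.

\section{Conclusions}

We showed that tracked lines and an IMU suffice to estimate the lines, the velocity, and gravity, except for the components along the lines when all are parallel. For bounded velocity and acceleration, depths bounded away from zero, and exact measurements, the observer is globally exponentially stable whenever a finite record determines the state. We gave a sharp parallax threshold for this property, and characterized it for generic scenes of at least fifteen lines and for a class of Manhattan scenes. Persistent excitation and bounded depths add robustness to small noise. In a Manhattan World with two line directions, they also allow an observer with $2N+6$ states.

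We do not claim that fifteen lines is the least possible number. Finding that number, and treating gyroscope bias and lines that leave the field of view, remain for future work.

\end{document}
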